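\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\la}{\mathsf{a}}
\newcommand{\lb}{\mathsf{b}}
\newcommand{\lw}{\mathsf{w}}
\newcommand{\lp}{\mathsf{p}}

\title{\LARGE\bf Learning control for polynomial systems from fast state samples without derivative measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the global stabilization of unknown continuous-time polynomial systems from finitely many noisy state samples. The monomials of the system, a bound on its coefficients, and bounds on the experiment are assumed known. For a class of inputs that includes zero-order-hold signals and multisines, and for sufficiently fast sampling, a geometrically convergent convex iteration removes the discretization error. The resulting data inherit every solution of a standard sum of squares design based on exact derivative samples, provided that the solution tolerates derivative noise above $24\delta/\tau$. Here $\delta$ is the state noise level and $\tau$ is the sampling time. For $\delta=0$, all solutions are inherited in the limit of the iteration. Moreover, one computable input sequence with finitely many levels is as informative as every bounded experiment from the same initial state, up to a factor in the noise level that does not depend on the system. No rank or controllability condition is assumed.
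\end{abstract}

\section{Introduction}
Polynomial systems are among the few nonlinear systems for which globally stabilizing controllers can be computed from data by convex optimization. In continuous time, such designs usually rely on samples of the state derivative, which sensors seldom provide. Difference quotients can be used instead, with the discretization error treated as noise. For global results, however, this error can be fatal, because a globally stabilizable polynomial system can be arbitrarily close to one that is not. This raises the question of how much is really lost when only the state is sampled.

Combining the data-based representation of \cite{DePersis2020} with the sum of squares (SOS) synthesis of \cite{Prajna2004}, Guo, De Persis and Tesi \cite[Theorem 1]{Guo2020} obtained a stabilizer for $\dot x=AZ(x)+Bu$ from one SOS program. Their theorem requires exact state samples, exact derivative samples, and a rank condition on the measured monomials. Noisy derivatives and state-dependent input matrices were treated in \cite{Guo2022}. Other certificates were developed in \cite{Dai2021,Bisoffi2022,Huang2025a,Huang2025b}. These designs are all stated for derivative data, a limitation recently pointed out again in \cite{Sasfi2026}. Derivatives can be traded for integrals if the state is recorded continuously \cite{DePersis2024}. For linear systems, \cite{Eising2025} determines when samples can replace a continuous record. For nonlinear systems, sufficient conditions based on state measurements are given in \cite{Zaker2026,Xie2026}. To our knowledge, it has not been shown that the state samples of a nonlinear system retain the certificates that its derivative samples provide.

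A second question is how to obtain informative data. For controllable linear systems, it is answered by the fundamental lemma \cite{Willems2005} and its quantitative version \cite{Coulson2023}. For nonlinear systems, input designs are available near an equilibrium \cite{DePersis2021} and for special classes \cite{Alsalti2023}. The theory of universal inputs \cite{Grasselli1977,Sussmann1979} shows that one input can distinguish whatever any input distinguishes, and \cite{Sontag2002} bounds the number of generic measurements needed to do so. These last results are qualitative, and give neither a noise tolerance nor a convex design.

In this work, we remove the derivative measurements, the exactness of the state samples, and the rank condition from \cite[Theorem 1]{Guo2020}. In exchange, we assume known bounds on the coefficients and on the experiment, and sufficiently fast sampling. Some restriction of this kind is unavoidable because of aliasing. The main results are as follows.
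\begin{enumerate}
\item[(i)] For inputs generated piecewise by a linear exosystem, state samples with noise $\delta$ inherit every derivative-based SOS certificate that tolerates noise above $24\delta/\tau$. The required sampling rate is computable, and it does not depend on the unknown coefficients, on the conditioning of the data, or on the length of the experiment (Theorem~\ref{thm:main}).
\item[(ii)] For exact data and an analytic input, $M+1$ state samples suffice, where $M$ is the number of regressors. In this case the required sampling rate depends on the system (Theorem~\ref{thm:few}).
\item[(iii)] One finite input sequence, which is binary for single-input systems, matches every bounded experiment from the same initial state up to a constant factor in the noise level. The factor is the same for all systems within the prior bound, including uncontrollable and nearly uncontrollable ones (Theorem~\ref{thm:univ}).
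\end{enumerate}

Several tools come from earlier work. The SOS program is a minor variant of \cite[Remark 1]{Guo2022}. The use of chains of ideals to obtain linear differential equations with bounded coefficients goes back to Bautin and is taken from \cite{Novikov1999}. Picard operators were used for parameter estimation in \cite{Kunze1999}. The input is built by the concatenation argument of the universal input literature \cite{Grasselli1977}, and it is analyzed with the scaling used for high-gain observers \cite{Gauthier1992}.

Section~\ref{sec:pre} recalls the SOS design and introduces a way of comparing data sets. Section~\ref{sec:main} contains the main results. Two examples are worked out in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes the paper.

\emph{Notations.} We write
\begin{itemize}
\item[--] $|\cdot|$ and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm;
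\item[--] $P\succ0$ ($P\succeq0$) if $P$ is symmetric and positive (semi-)definite;
\item[--] $\Phi^\dagger$ for the Moore--Penrose inverse of $\Phi$;
\item[--] $\|g\|_2=\big(\frac1{t_f}\int_0^{t_f}|g|^2dt\big)^{1/2}$ for a signal $g$ on the experiment interval $[0,t_f]$.
\end{itemize}

\section{Preliminaries}\label{sec:pre}

\subsection{SOS matrix polynomials}
A symmetric matrix polynomial $Q(x)$ is SOS if it is a finite sum of terms $Q_j(x)^\top Q_j(x)$ with matrix polynomials $Q_j$.

\begin{proposition}\label{prop:sos}
(\emph{SOS matrices} \cite{Chesi2009}) The matrix $Q(x)$ is SOS if and only if $y^\top Q(x)y$ is an SOS polynomial in $(x,y)$. In this case $Q(x)\succeq0$ for all $x$.
\end{proposition}

\subsection{Data-driven stabilization of polynomial systems}
Consider the system
\begin{align}\label{sys}
\dot x=AZ(x)+BW(x)u=\Theta_\star\phi(x,u),\qquad
\phi(x,u):=\begin{bmatrix}Z(x)\\W(x)u\end{bmatrix}\in\R^M,
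\end{align}
where $x\in\R^n$ and $u\in\R^m$. The vector $Z$ and the matrix $W$ consist of known monomials, and $\Theta_\star=[A~~B]$ is unknown. As in \cite{Guo2022}, the Lyapunov function is built from a second vector $\hat Z$.

\begin{assumption}\label{as:Z}
The polynomial vector $\hat Z(x)$ is radially unbounded and vanishes exactly at $x=0$. Moreover, $Z(x)=H(x)\hat Z(x)$ for a matrix polynomial $H$.
\end{assumption}

A \emph{data set} is a triple $\D=(X,\Phi,\rho)$ of two matrices and a number $\rho\ge0$. The systems consistent with it form the set
\[
\Sigma(\D):=\{\Theta:\ \|X-\Theta\Phi\|\le\rho\},
\]
and $\D$ is \emph{valid} if $\Theta_\star\in\Sigma(\D)$. Let $J=\partial\hat Z/\partial x$. The convex program $\mathrm{SOS}(\D)$ asks for a constant $P\succ0$, matrix polynomials $K(x),Y(x)$, and SOS polynomials $\epsilon(x),\lambda(x)$ such that
\begin{align}\label{prog}
\Phi Y=\begin{bmatrix}HP\\WK\end{bmatrix},\qquad
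Q:=\begin{bmatrix}-JXY-(JXY)^\top-\epsilon I-\lambda JJ^\top&\rho Y^\top\\ \rho Y&\lambda I\end{bmatrix}\ \text{is SOS}.
\end{align}

\begin{proposition}\label{prop:design}
(\emph{Stabilization from a data set}, after \cite{Guo2020,Guo2022}) Under Assumption~\ref{as:Z}, for any solution of $\mathrm{SOS}(\D)$, the controller
\begin{align}\label{ctrl}
u=K(x)P^{-1}\hat Z(x)
\end{align}
makes the origin stable for every system in $\Sigma(\D)$. If $\epsilon(x)>0$ for $x\ne0$, the origin is globally asymptotically stable.
\end{proposition}

\begin{proof}
With $\zeta=J^\top a$, the quadratic form of $Q$ at $(a,b)$ is
\begin{align}\label{form}
\psi(x,a,b)=-2\zeta^\top XYa-\epsilon|a|^2-\lambda|\zeta|^2+2\rho b^\top Ya+\lambda|b|^2 .
\end{align}
Let $\Theta\in\Sigma(\D)$, $E=X-\Theta\Phi$ and $a=P^{-1}\hat Z(x)$. The closed-loop system is $\dot x=(X-E)Ya$, so $V=\hat Z^\top P^{-1}\hat Z$ satisfies $\dot V=2\zeta^\top(X-E)Ya$. Take $b=E^\top\zeta/\rho$, or $b=0$ if $\rho=0$. Then $|b|\le|\zeta|$, which gives $0\le\psi\le-\dot V-\epsilon|a|^2$. Both claims follow, as $V$ is positive definite and radially unbounded.
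\end{proof}

Exact derivative measurements at a list $\E=((\bar x_k,\bar u_k))_{k=1}^{T'}$ of state-input pairs give the data sets
\[
\D_\E(\rho'):=(\Theta_\star\Phi_\E,\Phi_\E,\rho'),\qquad
\Phi_\E:=\frac1{\sqrt{T'}}\begin{bmatrix}\phi(\bar x_1,\bar u_1)&\cdots&\phi(\bar x_{T'},\bar u_{T'})\end{bmatrix}.
\]
A design based on $\D_\E(\rho')$ covers every system that explains these measurements with a root mean square error of at most $\rho'$. Up to the normalization, the program of \cite[Theorem 1]{Guo2020} is $\mathrm{SOS}(\D_\E(0))$ with $W=I$, $\hat Z=Z$, $H=I$ and $\lambda=0$. Here the sets $\D_\E(\rho')$ serve only as benchmarks and are not available to the designer.

\subsection{Comparison of data sets}

\begin{definition}
(\emph{Domination}) A data set $\D$ \emph{dominates} $\D'$ if $\Sigma(\D)\subseteq\Sigma(\D')$ and every solution of $\mathrm{SOS}(\D')$ yields a solution of $\mathrm{SOS}(\D)$ with the same $P,K,\epsilon$ and with $Y,\lambda$ of no larger degree.
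\end{definition}

The inclusion does not refer to any certificate. A controller that stabilizes all systems in $\Sigma(\D')$, however it was designed, also stabilizes those in $\Sigma(\D)$.

\begin{lemma}\label{lem:dom}
Let $\D=(X,\Phi,\rho)$ be valid, and let $\beta\ge0$ satisfy $|c^\top\Phi_\E|\le\beta|c^\top\Phi|$ for all $c\in\R^M$. Then $\D$ dominates $\D_\E(\rho')$ for every $\rho'\ge2\beta\rho$.
\end{lemma}

\begin{proof}
Set $S=\Phi^\dagger\Phi_\E$. The left kernel of $\Phi$ is contained in that of $\Phi_\E$, so $\Phi S=\Phi_\E$. Also $|y^\top S|\le\beta|y^\top\Phi^\dagger\Phi|\le\beta|y|$ for all $y$, so $\|S\|\le\beta$. Each $\Theta\in\Sigma(\D)$ satisfies $\|(\Theta-\Theta_\star)\Phi\|\le2\rho$, and hence $\|(\Theta-\Theta_\star)\Phi_\E\|\le\rho'$. This proves the inclusion.

Let $(P,K,Y',\epsilon,\lambda')$ solve $\mathrm{SOS}(\D_\E(\rho'))$, with quadratic form $\psi'$. Take $Y=SY'$ and $\lambda=\lambda'/2$, so that the equality in \eqref{prog} holds. With $E=X-\Theta_\star\Phi$, we have $XY=\Theta_\star\Phi_\E Y'+ESY'$. Define $b'$ by
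\[
\rho'b'=S^\top(\rho b-E^\top\zeta).
\]
If $\rho'=0$, the right-hand side vanishes and we take $b'=0$. In both cases $|b'|\le(|b|+|\zeta|)/2$, and \eqref{form} gives
\[
\psi(x,a,b)=\psi'(x,a,b')+\lambda'(x)\Big(\tfrac12|\zeta|^2+\tfrac12|b|^2-|b'|^2\Big).
\]
The first term is SOS because $b'$ is a polynomial in $(x,a,b)$. The bracket is a positive semi-definite quadratic form in $(\zeta,b)$ with constant coefficients, so the second term is SOS too. Proposition~\ref{prop:sos} shows that $Q$ is SOS.
\end{proof}

\section{Data-Based Representation and Stabilization from State Samples}\label{sec:main}

\subsection{Data-based system representation}
A known piecewise continuous input is applied on $[0,t_f]$, where $t_f=T\tau$. Let $t_k=k\tau$ and $I_k=[t_k,t_{k+1})$. The only measurements are
\[
y_k=x(t_k)+e_k,\qquad |e_k|\le\delta,\qquad k=0,\dots,T,
\]
with $\delta$ known. Given $R\ge1$, let $\bar\phi>0$ be a bound on $|\phi|$ and let $\kappa>0$ be a Lipschitz constant of $\phi$ in $x$, both on the set $\{|x|\le R+2,\ |u|\le R\}$.

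\begin{assumption}\label{as:bound}
For a known $R\ge1$, we have $\|\Theta_\star\|\le R$, and $|x(t)|\le R$ and $|u(t)|\le R$ on $[0,t_f]$. Moreover, $\delta\le1$ and $\tau R\bar\phi\le1$.
\end{assumption}

For a piecewise continuous curve $z$, define the matrices with $T$ columns
\[
X_1:=\frac1{\sqrt T}\Big[\frac{y_{k+1}-y_k}{\tau}\Big]_{k=0}^{T-1},\qquad
\Phi[z]:=\frac1{\sqrt T}\Big[\frac1\tau\int_{I_k}\phi(z(t),u(t))\,dt\Big]_{k=0}^{T-1}.
\]
Integrate \eqref{sys} over each $I_k$, bound the induced norm by the Frobenius norm, and use Jensen's inequality. For $|z(t)|\le R+2$ this gives
\begin{align}\label{basic}
\|X_1-\Theta_\star\Phi[x]\|\le2\delta/\tau,\qquad \|\Phi[z]-\Phi[x]\|\le\kappa\|z-x\|_2 .
\end{align}
The matrix $\Phi[x]$ depends on the unmeasured behavior between samples. We approximate this behavior by curves $z_i$ with certified error bounds $d_i$. Start from $z_0(t)=y_k$ on $I_k$ and $d_0=\delta+\tau R\bar\phi$. For $i=0,1,\dots$, perform the following steps.
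\begin{enumerate}
\item Set $r_i=2\delta/\tau+R\kappa d_i$ and
\[
\Phi_i=\begin{bmatrix}\Phi[z_i]&\frac{r_i}{R}I_M\end{bmatrix},\qquad
\D_i=\big([X_1~~0],\ \Phi_i,\ \sqrt2\,r_i\big).
\]
\item Find any $\Theta_i$ that satisfies the convex constraints
\begin{align}\label{lmi}
\|\Theta_i\|\le R,\qquad\|X_1-\Theta_i\Phi[z_i]\|\le r_i .
\end{align}
\item Update
\begin{align*}
z_{i+1}(t)&=y_k+\Theta_i\int_{t_k}^t\phi(z_i(s),u(s))\,ds,\qquad t\in I_k,\\
d_{i+1}&=\delta+\tau R\kappa d_i+2\sqrt2\,\tau r_i\,\|\Phi_i^\dagger\phi(z_i,u)\|_2 .
\end{align*}
\end{enumerate}
All $d_i$ and $r_i$ are positive, so $\Phi_i$ has full row rank whatever the data are.

\begin{lemma}\label{lem:valid}
Under Assumption~\ref{as:bound}, for every $i$, problem \eqref{lmi} is feasible, $\|x-z_i\|_2\le d_i$, and $\D_i$ is valid. Moreover,
\begin{align}\label{key}
|c^\top\Phi[x]|\le\sqrt2\,|c^\top\Phi_i|\qquad\text{for all }c\in\R^M.
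\end{align}
\end{lemma}

\begin{proof}
We show by induction that $|z_i(t)|\le R+2$ and $\|x-z_i\|_2\le d_i$. This holds for $i=0$ since $|\dot x|\le R\bar\phi$.

Suppose it holds for $i$. By \eqref{basic}, $\Theta_\star$ satisfies \eqref{lmi}. For any solution $\Theta$ of \eqref{lmi}, both blocks of $[X_1~~0]-\Theta\Phi_i$ have norm at most $r_i$, so $\Theta\in\Sigma(\D_i)$. Hence $\D_i$ is valid and $\|(\Theta_\star-\Theta_i)\Phi_i\|\le2\sqrt2\,r_i$. On $I_k$ we have
\[
x(t)-z_{i+1}(t)=-e_k+\int_{t_k}^t\Big[\Theta_\star\big(\phi(x,u)-\phi(z_i,u)\big)+(\Theta_\star-\Theta_i)\Phi_i\Phi_i^\dagger\phi(z_i,u)\Big]ds .
\]
By the Cauchy--Schwarz inequality, integration from the last sampling instant has gain at most $\tau$ in the norm $\|\cdot\|_2$. Therefore $\|x-z_{i+1}\|_2\le d_{i+1}$. Also $|z_{i+1}(t)|\le R+\delta+\tau R\bar\phi\le R+2$, which completes the induction.

Finally, \eqref{basic} and $\kappa d_i\le r_i/R$ give
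$|c^\top\Phi[x]|\le|c^\top\Phi[z_i]|+\frac{r_i}R|c|\le\sqrt2\,|c^\top\Phi_i|$.
\end{proof}

Convergence depends on how well the regressors are represented by their averages over the intervals $I_k$. Write
\[
g_c(t):=c^\top\phi(x(t),u(t)),\qquad
\|g\|_*:=\Big(\frac1T\sum_{k=0}^{T-1}\sup_{I_k}|g|^2\Big)^{1/2}\ge\|g\|_2,
\]
and consider, for some $\Lambda\ge1$, the condition
\begin{align}\label{norming}
\|g_c\|_*\le\Lambda|c^\top\Phi[x]|\quad\text{for all }c\in\R^M,\qquad 32\sqrt M\,\Lambda R\kappa\tau\le1 .
\end{align}
This condition places no lower bound on the singular values of $\Phi[x]$.

\begin{lemma}\label{lem:conv}
Let Assumption~\ref{as:bound} and \eqref{norming} hold. Then
\begin{align}\label{rate}
r_i\le3\delta/\tau+4^{-i}R\kappa .
\end{align}
If $\delta=0$, then $\|\Phi[z_i]-\Phi[x]\|\le4^{-i}\kappa$, and $\D_\infty:=(X_1,\lim_i\Phi[z_i],0)$ is valid.

Suppose further that $|c^\top\Phi_\E|\le\beta|c^\top\Phi[x]|$ for all $c$. Then $\D_i$ dominates $\D_\E(\rho')$ for $\rho'\ge4\beta r_i$, and, if $\delta=0$, $\D_\infty$ dominates $\D_\E(0)$.
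\end{lemma}

\begin{proof}
By \eqref{key}, \eqref{norming} and $\kappa d_i|c|\le|c^\top\Phi_i|$,
\[
\|c^\top\phi(z_i,u)\|_2\le\|g_c\|_2+\kappa d_i|c|\le(\sqrt2\Lambda+1)|c^\top\Phi_i| .
\]
Apply this to the $M$ columns $c$ of $(\Phi_i\Phi_i^\top)^{-1/2}$, for which $|c^\top\Phi_i|=1$, and add the squares. As $|\Phi_i^\dagger y|=|(\Phi_i\Phi_i^\top)^{-1/2}y|$ for all $y$, we obtain $\|\Phi_i^\dagger\phi(z_i,u)\|_2\le\sqrt M(\sqrt2\Lambda+1)$. Thus
\[
d_{i+1}\le\delta+\big(1+\sqrt M(4\Lambda+2\sqrt2)\big)\tau r_i\le\delta+8\sqrt M\Lambda\tau r_i ,
\]
and the second part of \eqref{norming} gives $r_{i+1}\le(2+\frac1{32})\delta/\tau+r_i/4$. Since $r_0\le3\delta/\tau+R\kappa$, \eqref{rate} follows by induction.

For $\delta=0$, \eqref{rate} reads $d_i\le4^{-i}$, and \eqref{basic} gives the convergence and $X_1=\Theta_\star\Phi[x]$. The last claims follow from Lemma~\ref{lem:dom}. For $\D_i$ it applies with the constant $\sqrt2\beta$, by \eqref{key}, and with $\rho=\sqrt2\,r_i$. For $\D_\infty$ it applies with $\rho=0$.
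\end{proof}

\subsection{Data-driven stabilization without derivative measurements}
We now establish \eqref{norming} for all systems at once. Fix an integer $n_u\ge m$, and let $\omega_{1:m}$ denote the first $m$ entries of $\omega\in\R^{n_u}$. In the ring of polynomials in $(\Theta,\Omega,c,x,\omega)$, let $f=c^\top\phi(x,\omega_{1:m})$, and let $L$ be the Lie derivative along
\[
\dot x=\Theta\phi(x,\omega_{1:m}),\qquad\dot\omega=\Omega\omega,
\]
with $\Theta,\Omega,c$ constant. By Hilbert's basis theorem, the ideals $\langle f,Lf,\dots,L^jf\rangle$ cannot increase forever. Hence there are $\ell\ge1$ and polynomials $a_j$ such that
\begin{align}\label{ode}
L^\ell f=\sum_{j=0}^{\ell-1}a_jL^jf .
\end{align}
Let $\bar a\ge1$ bound $\sum_j|a_j|$ on the set where $\|\Theta\|,\|\Omega\|,|x|,|\omega|\le R$ and $|c|\le1$. Define
\[
T_\star:=2(2\ell)^{\ell+1},\qquad
\tau_\star:=\min\Big\{\frac1{4\bar aT_\star},\ \frac1{64\sqrt M R\kappa}\Big\}.
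\]
The number $T_\star$ depends only on $Z,W,n_u$, and $\tau_\star$ depends in addition on $R$.

\begin{assumption}\label{as:input}
We have $\tau\le\tau_\star$. The interval $[0,t_f)$ is divided into pieces, each made of at least $T_\star$ consecutive intervals $I_k$. On each piece, $u=\omega_{1:m}$ for a solution of $\dot\omega=\Omega\omega$ with $\|\Omega\|\le R$ and $|\omega(t)|\le R$. Both $\Omega$ and $\omega$ may jump between pieces.
\end{assumption}

Zero-order-hold signals, splines and multisines are of this form. The assumption requires no excitation, and even $u=0$ is allowed.

\begin{lemma}\label{lem:norm}
Under Assumptions~\ref{as:bound} and \ref{as:input}, condition \eqref{norming} holds with $\Lambda=2$.
\end{lemma}

\begin{proof}
The second inequality in \eqref{norming} follows from $\tau\le\tau_\star$. For the first, let $|c|=1$ and $g=g_c$. Divide each piece into windows of at least $T_\star$ and fewer than $2T_\star$ sampling intervals. Consider a window with $T_w$ intervals. Its length $\theta=T_w\tau$ is at most $1/(2\bar a)$. On this window, let $g^*$ be the root mean square of the numbers $\sup_{I_k}|g|$, and put
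\[
\sigma_j=\theta^j\sup|g^{(j)}|,\qquad\sigma=\max_{j<\ell}\sigma_j .
\]
Along the trajectory $g^{(j)}=L^jf$, so \eqref{ode} gives $\sigma_\ell\le\bar a\theta\sigma\le\sigma/2$.

Split the window into $\ell$ equal parts. The average of $g$ over each part is at most $\ell g^*$ in absolute value. For $j<\ell$, the $(j+1)$th forward difference of a primitive of $g$ with step $\theta/\ell$ is therefore at most $(\theta/\ell)2^j\ell g^*$ in absolute value. By the mean value theorem for finite differences, it equals $(\theta/\ell)^{j+1}g^{(j)}(s_j)$ for some $s_j$ in the window. Hence $\theta^j|g^{(j)}(s_j)|\le(2\ell)^j\ell g^*$, and
\[
\sigma_j\le(2\ell)^j\ell g^*+\sigma_{j+1},\qquad j<\ell .
\]
Summing these inequalities yields $\sigma\le(2\ell)^\ell\ell g^*+\sigma/2$. Thus $\sigma_1\le\sigma\le T_\star g^*/2$.

Let $\bar g_k$ be the average of $g$ over $I_k$. Then
\[
\sup_{I_k}|g|\le|\bar g_k|+\sigma_1/T_w\le|\bar g_k|+g^*/2 .
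\]
By the triangle inequality, $g^*$ is at most twice the root mean square of the $\bar g_k$ in the window. Squaring and summing over the windows gives $\|g\|_*^2\le\frac4T\sum_k\bar g_k^2=4|c^\top\Phi[x]|^2$.
\end{proof}

Let $\E_0=((x(t_k),u(t_k)))_{k=0}^{T-1}$. Then $\D_{\E_0}(0)$ consists of the exact state and derivative samples that \cite{Guo2020} would take from the same experiment. Put
\[
\bar\rho_i:=24\,\delta/\tau+8R\kappa\,4^{-i}.
\]

\begin{theorem}\label{thm:main}
(\emph{Data-driven stabilization from state samples})
Consider system \eqref{sys} under Assumptions~\ref{as:Z} and \ref{as:bound}.
\begin{itemize}
\item[(i)] For any $i$ and any solution of $\mathrm{SOS}(\D_i)$, the controller \eqref{ctrl} makes the origin stable. If $\epsilon(x)>0$ for $x\ne0$, the origin is globally asymptotically stable.
\item[(ii)] If Assumption~\ref{as:input} also holds, $\D_i$ dominates $\D_{\E_0}(\rho')$ for every $\rho'\ge\bar\rho_i$.
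\item[(iii)] If Assumption~\ref{as:input} holds and $\delta=0$, then $\Phi[z_i]$ converges geometrically, statement (i) holds for $\D_\infty$, and $\D_\infty$ dominates $\D_{\E_0}(0)$. In particular, every controller that \cite[Theorem 1]{Guo2020} obtains from this experiment is also obtained from the state samples alone, with the same Lyapunov function.
\end{itemize}
\end{theorem}

\begin{proof}
Statement (i) follows from Lemma~\ref{lem:valid} and Proposition~\ref{prop:design}. Under Assumption~\ref{as:input}, Lemma~\ref{lem:norm} gives \eqref{norming} and
\[
|c^\top\Phi_{\E_0}|\le\|g_c\|_*\le2|c^\top\Phi[x]| .
\]
Apply Lemma~\ref{lem:conv} with $\beta=2$. Since $8r_i\le\bar\rho_i$ by \eqref{rate}, this proves (ii). Together with Proposition~\ref{prop:design}, it also proves (iii).
\end{proof}

The number $T_\star$ is large because it serves all systems. For a given system, far fewer samples are enough.

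\begin{theorem}\label{thm:few}
(\emph{Stabilization from $M+1$ state samples})
Let Assumption~\ref{as:Z} hold and $\|\Theta_\star\|\le R$. Let $u$ be real analytic on $[0,\bar t\,]$, with $|x(t)|\le R$ and $|u(t)|\le R$ on this interval. Take $\delta=0$ and $T=M$. There is $\tau_0>0$, depending on the trajectory and on $R$, such that for $\tau\le\tau_0$ the data set $\D_\infty$ exists, is valid, and dominates $\D_\E(0)$ for every finite list $\E$ of pairs $(x(t),u(t))$ with $t\in[0,\bar t\,]$.
\end{theorem}

\begin{proof}
The functions $g_c$ are analytic and form a space of dimension $M'\le M$. Gaussian elimination on their Taylor coefficients gives a basis $g_j(t)=t^{o_j}(1+O(t))$ with $0\le o_1<\dots<o_{M'}$. Write $g_c=\sum_j\xi_j\tau^{-o_j}g_j$. As $\tau\to0$, the function $\tau^{-o_j}g_j(\tau s)$ tends to $s^{o_j}$ uniformly on $[0,M]$.

Suppose that $\sum_j\xi_js^{o_j}$ has zero average on each of $[0,1],\dots,[M-1,M]$. Then $\sum_j\xi_js^{o_j+1}/(o_j+1)$ has the $M$ positive roots $1,\dots,M$ and at most $M$ terms. Descartes' rule of signs forces $\xi=0$. Thus the linear map from $\xi$ to these averages is injective. By the uniform convergence, there are $C_1,C_2>0$ such that
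\[
\|g_c\|_*\le C_1|\xi|,\qquad|c^\top\Phi[x]|\ge C_2|\xi|
\]
for all small $\tau$. Hence Assumption~\ref{as:bound} and \eqref{norming} hold for all small $\tau$, with $\Lambda=\max\{1,C_1/C_2\}$.

If $c^\top\Phi[x]=0$, then $\xi=0$, so $g_c$ vanishes on $[0,\bar t\,]$ and $c^\top\Phi_\E=0$. Therefore Lemma~\ref{lem:conv} applies with some finite $\beta$.
\end{proof}

\begin{remark}(\emph{Number of samples})
When $\Phi_\E$ has rank $M$, domination means that the samples determine $\Theta_\star$. Fewer than $M+1$ samples cannot achieve this on an open set of systems. Indeed, for fixed $x(0)$, $u$, $\tau$ and $T<M$, the continuous map $\Theta\mapsto(x(t_1),\dots,x(t_T))$ from an open subset of $\R^{nM}$ to $\R^{nT}$ is not injective, by invariance of domain.
\end{remark}

\subsection{Data-driven stabilization without a rank condition}
Theorem~\ref{thm:main} compares two ways of measuring one experiment. We next construct an input for which the comparison extends to all experiments from $x(0)$. A pair $(\bar x,\bar u)$ is \emph{reachable} if some bounded measurable input steers \eqref{sys} from $x(0)$ to $\bar x$. It is \emph{$R$-reachable} if $|\bar u|\le R$ and this can be done in time at most $R$, with state and input bounded by $R$.

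Fix affinely independent levels $v_0,\dots,v_m\in\R^m$ of norm at most $R$. Each $v\in\R^m$ can be written as $\sum_\la\chi_\la v_\la$ with $\sum_\la\chi_\la=1$, and then $\phi(x,v)=\sum_\la\chi_\la\phi(x,v_\la)$. Let $\bar\chi$ bound $\sum_\la|\chi_\la|$ for $|v|\le R$.

Let $L_\la$ be the Lie derivative along $\dot x=\Theta\phi(x,v_\la)$. For nonempty words $\lw$ over the alphabet $\{0,\dots,m\}$, define polynomials in $(\Theta,c,x)$ by
\[
q_\la=c^\top\phi(x,v_\la),\qquad q_{\la\lw}=L_\la q_\lw .
\]
By Hilbert's basis theorem, there is $\nu\ge1$ such that each $q_\lw$ with length $|\lw|=\nu+1$ lies in the ideal generated by those with $|\lw|\le\nu$. Stack the latter in a vector $q$ of size $D$. Then
\begin{align}\label{closure}
L_\la q=(N_\la+F_\la)q .
\end{align}
Here $N_\la$ is the constant nilpotent matrix given by $(N_\la\eta)_\lw=\eta_{\la\lw}$ for $|\lw|<\nu$ and $(N_\la\eta)_\lw=0$ for $|\lw|=\nu$. It satisfies $\|N_\la\|\le1$. The matrix $F_\la(\Theta,c,x)$ is polynomial, and its rows with $|\lw|<\nu$ are zero. Let $\bar F$ bound $1+\|F_\la\|$ for all $\la$, $\|\Theta\|\le R$, $|c|\le1$ and $|x|\le R$.

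For a word $\lp$ of length $n_\lp$, let $\lp(s)$ be its $k$th letter when $s\in[k-1,k)$.

\begin{lemma}\label{lem:word}
There are a word $\lp$ with $n_\lp\le D^2$ and a number $\gamma>0$ such that every solution of $d\eta/ds=N_{\lp(s)}\eta$ satisfies
\[
\int_0^{n_\lp}|\eta_{\lp(s)}(s)|^2ds\ge\gamma^2|\eta(0)|^2 .
\]
\end{lemma}

\begin{proof}
Call $\eta_{\lp(s)}(s)$ the output. We first show that from any state $\eta\ne0$, some word of length at most $D$ produces a nonzero output. Consider the span of the vectors $e^{N_{\la_j}}\cdots e^{N_{\la_1}}\eta$ with $0\le j\le k$. These spans increase with $k$ and become stationary by $k=D-1$. The final span $\mathcal S$ is invariant under each $e^{N_\la}$. It is then invariant under $N_\la$, which by nilpotency is a polynomial in $e^{N_\la}$.

Choose $\lw=\la_k\cdots\la_1\lb$ with $\eta_\lw\ne0$. The entry $\lb$ of $N_{\la_1}\cdots N_{\la_k}\eta\in\mathcal S$ equals $\eta_\lw$. So one of the vectors spanning $\mathcal S$ has a nonzero entry $\lb$. The word that produces this vector, followed by $\lb$, gives a nonzero output.

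Now start from the empty word. The initial states with zero output form a subspace. If it contains $\eta(0)\ne0$, the corresponding final state is nonzero, and we append a word that gives a nonzero output from that state. This lowers the dimension of the subspace. After at most $D$ steps the subspace is trivial, and the integral is a positive definite quadratic form in $\eta(0)$.
\end{proof}

The word $\lp$ depends only on $Z$, $W$ and the levels. Define
\[
h_\star:=\frac{\min\{1,\gamma e^{-2n_\lp}\}}{\bar F},\qquad
\alpha:=\frac{2\bar\chi\sqrt{t_f}}{\gamma\,h^{\nu-1/2}}\,e^{\bar\chi\bar F(R+t_f)}\quad\text{for }0<h\le h_\star .
\]
Neither number depends on $\Theta_\star$, $x(0)$ or $\delta$.

\begin{theorem}\label{thm:univ}
(\emph{One experiment for all systems})
Let Assumptions~\ref{as:Z}--\ref{as:input} hold. Suppose that, from some time $t_\lp$ during the experiment, the input runs through the levels listed in $\lp$, each held for a time $h\le h_\star$.
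\begin{itemize}
\item[(i)] For every finite list $\E$ of $R$-reachable pairs, $\D_i$ dominates $\D_\E(\rho')$ whenever $\rho'\ge\alpha\bar\rho_i$.
\item[(ii)] If $\delta=0$, then $\D_\infty$ dominates $\D_\E(0)$ for every finite list $\E$ of reachable pairs. In particular, $\mathrm{SOS}(\D_\infty)$ yields every controller that \cite[Theorem 1]{Guo2020} obtains from any experiment starting at $x(0)$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $|c|=1$ and write $q(x)=q(\Theta_\star,c,x)$. By \eqref{closure}, along any trajectory of \eqref{sys},
\begin{align}\label{linq}
\frac{d}{dt}q=\sum_\la\chi_\la(t)(N_\la+F_\la)\,q .
\end{align}
While the state and the input are bounded by $R$, this implies $|dq/dt|\le\bar\chi\bar F|q|$. Apply Gronwall's inequality backward from $x(t_\lp)$ to $x(0)$, and then forward to $\bar x$. For every $R$-reachable pair we get
\begin{align}\label{upper}
|c^\top\phi(\bar x,\bar u)|\le\bar\chi|q(\bar x)|\le\bar\chi\,e^{\bar\chi\bar F(R+t_f)}|q(x(t_\lp))| .
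\end{align}

Next we bound $q(x(t_\lp))$ by $g_c$. For $s\in[0,n_\lp)$, let
\[
\eta_\lw(s)=h^{|\lw|-1}q_\lw(x(t_\lp+hs)).
\]
Then $g_c(t_\lp+hs)=\eta_{\lp(s)}(s)$, and $h^{\nu-1}|q|\le|\eta|$ because $h\le1$. The row structure in \eqref{closure} gives
\[
\frac{d\eta}{ds}=N_{\lp(s)}\eta+h^\nu F_{\lp(s)}q,\qquad|h^\nu F_{\lp(s)}q|\le h\bar F|\eta|\le|\eta| .
\]
Hence $|\eta(s)|\le e^{2s}|\eta(0)|$. Let $\eta^0$ solve the equation of Lemma~\ref{lem:word} with $\eta^0(0)=\eta(0)$. By variation of constants,
\[
|\eta(s)-\eta^0(s)|\le\int_0^se^{s-s'}h\bar Fe^{2s'}|\eta(0)|\,ds'\le h\bar Fe^{2s}|\eta(0)| .
\]
The $L^2(0,n_\lp)$ norm of this difference is at most $h\bar Fe^{2n_\lp}|\eta(0)|/2\le\gamma|\eta(0)|/2$. Lemma~\ref{lem:word} and the triangle inequality now give
\begin{align}\label{lower}
\sqrt{t_f/h}\;\|g_c\|_2\ge\Big(\int_0^{n_\lp}|\eta_{\lp(s)}(s)|^2ds\Big)^{1/2}\ge\frac\gamma2\,h^{\nu-1}|q(x(t_\lp))| .
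\end{align}

Let $\E$ be as in (i). By \eqref{upper}, \eqref{lower} and Lemma~\ref{lem:norm},
\[
|c^\top\Phi_\E|\le\alpha\|g_c\|_2\le2\alpha|c^\top\Phi[x]| .
\]
This extends to all $c$ by homogeneity, and Lemma~\ref{lem:conv} with $\beta=2\alpha$ proves (i).

For (ii), suppose that $c^\top\Phi[x]=0$. Lemma~\ref{lem:norm} and \eqref{lower} give $q(x(t_\lp))=0$. Since \eqref{linq} is a linear homogeneous equation along each trajectory, $q$ vanishes at $x(0)$ and at every state reachable from it. Thus $c^\top\Phi_\E=0$, and Lemma~\ref{lem:conv} applies with some finite $\beta$.
\end{proof}

\begin{remark}\label{rem:exp}(\emph{Choice of the experiment})
The hypotheses can be met before any data are collected. Apply only the word $\lp$, with $h=T_\star\tau$ and $T=n_\lp T_\star$. Choose $\tau\le\tau_\star$ so small that $h\le h_\star$, $\tau R\bar\phi\le1$ and $t_f\bar\phi\le1/2$. Then the state bound holds for all $\|\Theta_\star\|\le R$ and $|x(0)|\le R/2$.
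\end{remark}

\begin{remark}(\emph{The rank condition})
Suppose that the entries of $\phi$ are linearly independent polynomials and that the set reachable from $x(0)$ has an interior point. Then some $\Phi_\E$ has rank $M$, and by the proof of Theorem~\ref{thm:univ} so does $\Phi[x]$. The rank condition assumed in \cite{Guo2020} thus becomes a conclusion.
\end{remark}

\subsection{Discussion}
\begin{enumerate}
\item \emph{On the prior bound}: Some relation between $\tau$ and $\|\Theta_\star\|$ is necessary, as the classical aliasing example shows. Let
\[
A_\tau=\begin{bmatrix}1&-2\pi/\tau\\2\pi/\tau&1\end{bmatrix},\qquad b=\begin{bmatrix}1\\0\end{bmatrix}.
\]
The system $\dot x=A_\tau(x+bu)$ is controllable, while $\dot x=x+bu$ is not stabilizable. Since $e^{A_\tau\tau}=e^\tau I$, the two produce the same state samples for every input that is constant on each $I_k$.

\item \emph{Optimality up to a constant}: In the setting of Theorem~\ref{thm:univ}, let $\Theta\in\Sigma(\D_i)$. Then $\|\Theta\|\le\sqrt2R$, and lists with one element give $|(\Theta-\Theta_\star)\phi|\le\alpha\bar\rho_i$ at every $R$-reachable pair. Consider any experiment from $x(0)$ whose duration, state and input are bounded by $R$. By Gronwall's inequality, the responses of $\Theta$ and $\Theta_\star$ differ by at most $Re^{\sqrt2R^2\kappa}\alpha\bar\rho_i$, provided that this number is below $2$. So even a continuous state record with this noise bound cannot be guaranteed to exclude any system in $\Sigma(\D_i)$.

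\item \emph{Computational complexity}: Each iteration needs one feasibility problem with linear matrix inequalities and some integrals of known functions, which we have taken to be exact. Any level $\rho'>24\delta/\tau$ is reached after a number of iterations logarithmic in the inverse of the gap. The case $\rho'=0$ requires the limit. For rational $R$ and levels, \eqref{ode} and \eqref{closure} can be found with Gr\"obner bases, and $\lp$ and $\gamma$ by linear algebra. Hence $T_\star,\tau_\star,h_\star$ and $\alpha$ are computable, although they may be very conservative. The guarantee in Theorem~\ref{thm:main}(i) uses none of them.

\item \emph{Scope of the results}: The improvement concerns the data. Program \eqref{prog} remains only sufficient for stabilizability, and its conservatism is discussed in \cite{Huang2025a}. The set inclusions, on the other hand, apply to any design that stabilizes all consistent systems. Note also that, unlike \cite{Guo2020}, the method computes auxiliary coefficient matrices $\Theta_i$. These need not converge to $\Theta_\star$.
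\end{enumerate}

\section{Examples}\label{sec:ex}
Consider first the system and the experiment of \cite{Guo2020},
\[
\dot x_1=x_2,\qquad\dot x_2=x_1^2+u,\qquad u=-\sin t,\qquad x(0)=[-0.5~~0.5]^\top .
\]
We take $Z=[x_1~~x_2~~x_1^2]^\top$, $W=1$ and $\hat Z=x$, so that $M=4$.

For this system, bounding the discretization error is not enough. Replace the first equation by $\dot x_1=x_2-\mu u$ with any $\mu>0$. Then $w=x_1+\mu x_2$ satisfies
\[
\dot w=\frac{w-x_1}{\mu}+\mu x_1^2\ge\frac w\mu-\frac1{4\mu^3}
\]
for every input, so the perturbed system is not globally stabilizable. No method that leaves a neighborhood of $\Theta_\star$ undecided can therefore certify global asymptotic stability.

The Wronskian of $(x_1,x_2,x_1^2,u)$ at $t=0$ is
\[
\det\begin{bmatrix}-1/2&1/2&1/4&-3/2\\1/2&1/4&-3/2&1/4\\1/4&-1/2&1/4&9/4\\0&-1&0&1\end{bmatrix}=-\frac{11}{16}.
\]
By Theorem~\ref{thm:few}, five exact state samples with a small enough $\tau$ give a data set $\D_\infty$ with $\Phi[x]$ invertible. Choose
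\[
H=\begin{bmatrix}1&0\\0&1\\x_1&0\end{bmatrix},\quad
P=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\quad
K=\begin{bmatrix}-1-x_1&-1\end{bmatrix}P,\quad
Y=\Phi[x]^{-1}\begin{bmatrix}HP\\K\end{bmatrix},
\]
with $\epsilon=1$ and $\lambda=0$. The form \eqref{form} equals $(a_1-a_2)^2$, so this solves $\mathrm{SOS}(\D_\infty)$. It certifies that $u=-x_1-x_2-x_1^2$ makes the origin globally asymptotically stable.

To illustrate the uniformity in Theorem~\ref{thm:univ}, consider next
\[
\dot x=\vartheta(x^2+u),\qquad x(0)=0,\qquad0<\vartheta\le1,
\]
which loses controllability as $\vartheta\to0$. Take $Z=[x~~x^2]^\top$, $W=1$, $\hat Z=x$, $R=2$, the levels $\pm1$, and the experiment of Remark~\ref{rem:exp} with $t_f\le1/4$. Then $|x(t)|\le5\vartheta/4$, so the smallest singular value of $\Phi[x]$ is $O(\vartheta^2)$.

The pairs $(0,1)$ and $(\pm\vartheta/2,0)$ are $R$-reachable. For this list $\E$ and $\rho'=\vartheta/4$, take
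\[
P=\epsilon=1,\qquad K=-k(1+x^2),\qquad\lambda=\vartheta k(1+x^2)/2 .
\]
The equality in \eqref{prog} determines $Y$. Its first entry is $\sqrt3K$, and its other entries are affine in $x$ and independent of $k$. Hence
\[
Q=\vartheta k(1+x^2)\,\mathrm{diag}\left(\begin{bmatrix}3/2&-\sqrt3/4\\-\sqrt3/4&1/2\end{bmatrix},\frac12,\frac12\right)+Q_0+xQ_1,
\]
where $Q_0$ and $Q_1$ are constant and independent of $k$. The block diagonal matrix is positive definite, so for large $k$ the matrix $Q$ has a positive definite Gram matrix and is SOS.

By Theorem~\ref{thm:univ}, the fixed binary experiment yields a certified global stabilizer after finitely many iterations whenever $\delta\le\vartheta\tau/(192\alpha)$. The tolerated noise is thus of order $\vartheta$, despite the conditioning of the data. This order cannot be improved for this experiment. For $\delta\ge5\vartheta/4$ all samples may be zero, which is also the response of $\dot x=x$.

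\section{Conclusions and Future Work}\label{sec:con}
Under known bounds and sufficiently fast sampling, derivative measurements are not needed for the SOS-based stabilization of polynomial systems. For inputs generated piecewise by a linear exosystem, a convex iteration removes the discretization error and leaves only a term proportional to the sensor noise. One finite input sequence then does as well as every bounded experiment from the same initial state, up to a factor independent of the system. Future work may seek sharper values of $T_\star$ and $\alpha$ in terms of the dimension and the degree. Extensions to stochastic noise and to partial state measurements are also of interest.

\end{document}
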